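# Dini conditions for isolated minimizers in set-valued optimization: compact bases and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crespi, Ginchev and Rocca characterized the isolated minimizers of the set-valued problem $\min_C F(x)$, $x\in X_0$, with locally $C$-Lipschitz $F$ and image space $\mathbb R^m$, by means of the Dini derivative along rays. We determine how far this criterion extends to Banach image spaces. At a prescribed non-isolated feasible point it is valid for all locally $C$-Lipschitz $F$ exactly when $X_0$ is radially compact at that point and $C$ has a compact base. For $X_0$ open in $\mathbb R^n$, much more is true outside a Lebesgue null set. Consider the points at which $F$ is pointwise $C$-Lipschitz and has a finite-dimensional value, whose span may vary with the point. For a normal cone $C$, the criterion is valid for every $F$ at almost all such points, simultaneously for all properly efficient values, if and only if $C$ has the Radon–Nikodým property. For an arbitrary closed convex cone $C\ne Y$, a dual form of the criterion is necessary and sufficient at almost all such points. Finitely many multipliers are then enough, and $n+1$ are enough in the single-valued case.

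*Key words:* Set-valued optimization, Isolated minimizers, Dini derivative, Radon–Nikodým property.

*Math. Subject Classification:* 90C29, 90C46, 49J53, 46B22.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, let $X_0\subset X$, and let $C\subset Y$ be a closed convex cone with $C\neq Y$. For a set-valued function (svf) $F:X_0\rightsquigarrow Y$ with nonempty values, we study the problem

$$\min\nolimits_C F(x),\qquad x\in X_0. \tag{1}$$

The main result of Crespi, Ginchev and Rocca [6, Theorem 3.2, with the converse in Theorem 3.3] is the following. Let $Y=\mathbb R^m$ and let $F$ be locally $C$-Lipschitz. Suppose that $X_0$ is convex near $x^0$, that its cone $X_0(x^0)$ of feasible directions is closed, and that $y^0$ is properly efficient in $F(x^0)$. Then $(x^0,y^0)$ is an isolated minimizer (i-minimizer) if and only if the Dini derivative of $F$ satisfies

$$\forall\,u\in X_0(x^0)\setminus\{0\}:\quad F'(x^0,y^0;u)\cap(-C)=\emptyset. \tag{P}$$

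The proof also uses that $\dim X<\infty$ and that $C$ is pointed. Neither assumption can simply be omitted (Remark 3.1).

Condition (P) is necessary in all spaces. Our subject is its sufficiency, and the results are as follows.

1. At a prescribed non-isolated point of $X_0$, (P) is sufficient for all locally $C$-Lipschitz $F$ if and only if $X_0$ is radially compact at that point and $C$ has a compact base (Theorem 3.1). This contains the result of [6], but it excludes the usual cones of function spaces.

2. Let $X_0\subset\mathbb R^n$ be open and let $F$ be arbitrary. Consider the points at which $F$ is pointwise $C$-Lipschitz and has a finite-dimensional value. If $C$ is normal and has the Radon–Nikodým property (RNP), then (P) is sufficient at almost all these points, for all properly efficient values at once. If a normal cone fails the RNP, then some Lipschitz function satisfies (P) almost everywhere and has no i-minimizer (Theorem 5.1). The space $Y$ itself need not have the RNP.

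3. At almost all points of the same kind, and for every $C$, the i-minimizers are characterized by a dual form of (P). They are also i-minimizers of a problem with finitely many scalar objectives (Theorem 5.2).

Isolated minimizers are also called strict or sharp minimizers. The single-valued Dini criterion is due to Ginchev, Guerraggio and Rocca [13]. For set-valued problems, conditions of first and higher order were developed further in [9, 12, 1], and for the set approach in [14]. Graphical derivative criteria for the related property of strong metric subregularity are treated in [5, 18]. In particular, for $\dim X<\infty$ and any $Y$, [18, Proposition 3.14] characterizes the required growth through a derivative of the scalar function $x\mapsto d(y^0,F(x)+C)$. Here the question is whether the derivative of $F$ itself contains this information. The sufficiency part of Theorem 3.1 adapts the compactness argument of [6]. To our knowledge, its converse and the results of Section 5 are new.

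Our tools come from differentiation theory. Lemma 4.1(i) is a one-sided variant of the metric and weak* differentiation theorems of Kirchheim [17] and Ambrosio and Kirchheim [2]; see [8] for pointwise Lipschitz maps. The passage from local to pointwise Lipschitz conditions follows Stepanov's method. A different extension of Rademacher's theorem to set-valued maps is given in [7].

Section 2 fixes the solution concepts, and Section 3 treats a prescribed point. Section 4 describes the difference quotients of $F$ at almost every point. Section 5 derives the optimality conditions and discusses their sharpness.

## 2 Concepts of optimality

We write $B_Y$ for the closed unit ball, $S_Y$ for the unit sphere, $C'\subset Y^*$ for the positive polar cone, and $|A|$ for Lebesgue measure. Put

$$\rho(y)=d(y,-C)=\max\{\langle\xi,y\rangle\mid \xi\in C',\ \|\xi\|\le1\}.$$

The function $\rho$ is sublinear, satisfies $\rho(y)\le\|y\|$, and vanishes exactly on $-C$. Outside $-C$ it coincides with the oriented distance used in [6].

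The cone $C$ is *normal* if, for some $\kappa$,

$$\|y\|\le\kappa\,(\rho(y)+\rho(-y))\qquad\text{for all }y\in Y. \tag{2}$$

This is equivalent to the usual requirement $\|c\|\le\kappa'\|c+c'\|$ for $c,c'\in C$. A normal cone is pointed. We say that $C$ *has a compact base* if $C$ is pointed and $C\cap S_Y$ is compact; the cone $\{0\}$ is included. Such a cone is normal.

The cone $C$ has the *RNP* if $C\cap B_Y$ has it. This means that, on every finite measure space $(\Omega,\Sigma,\pi)$, each vector measure $\nu$ with $\nu(A)\in\pi(A)(C\cap B_Y)$ for all $A\in\Sigma$ has a Bochner density. It is enough to test this on $[0,1]$ with Lebesgue measure [4, Chapter 2]. The positive cones of $\ell_1$ and of $L^p$, $1<p<\infty$, have the RNP. Those of $L^1[0,1]$ and $C[0,1]$ do not.

The next two definitions are those of [6], written in terms of $\rho$. A point $y^0\in A\subset Y$ belongs to the *properly efficient frontier* $p\text{-Min}_CA$ if, for some $a>0$,

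$$\rho(y-y^0)\ge a\|y-y^0\|\qquad\text{for all }y\in A. \tag{3}$$

This is super efficiency in the sense of [3]. Note that $p\text{-Min}_CA\subset p\text{-Min}_C\operatorname{cl}A$. The pair $(x^0,y^0)$ is an *i-minimizer* of (1) if $y^0\in p\text{-Min}_CF(x^0)$ and, for some $\alpha>0$,

$$\rho(y-y^0)\ge\alpha\|x-x^0\|\qquad\text{for all }x\in X_0\text{ near }x^0\text{ and all }y\in F(x). \tag{4}$$

For $x,x'\in X_0$ and $L>0$, consider the inclusions

$$F(x)\subset F(x')+C+L\|x-x'\|B_Y,\qquad F(x')\subset F(x)+C+L\|x-x'\|B_Y. \tag{5}$$

They imply that for each point $y$ of one of the two values there is a point $y'$ of the other with $\rho(y'-y)\le L\|x-x'\|$.

The svf $F$ is *locally $C$-Lipschitz* if every point of $X_0$ has a neighbourhood in which (5) holds for all pairs, with a common $L$. It is *pointwise $C$-Lipschitz at $x^0$* if, for some $L$, (5) holds for $x'=x^0$ and all $x\in X_0$ near $x^0$. A set is *finite-dimensional* if its linear span is.

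The first lemma is the counterpart for normal cones of [6, Lemma 2.2].

**Lemma 2.1** *Let $C$ be normal and $y^0\in p\text{-Min}_C\operatorname{cl}F(x^0)$. For each $L$ there is $M$ such that, whenever the pair $x,x^0$ satisfies (5),*

$$\|y-y^0\|\le M\big(\rho(y-y^0)+\|x-x^0\|\big)\qquad\text{for all }y\in\operatorname{cl}F(x).$$

**Proof** By continuity we may take $y\in F(x)$. Choose $z\in F(x^0)$ with $\rho(z-y)\le L\|x-x^0\|$. By (3),

$$a\|z-y^0\|\le\rho(z-y^0)\le L\|x-x^0\|+\rho(y-y^0).$$

Also $\rho(y^0-y)\le\|y^0-z\|+L\|x-x^0\|$. Now apply (2) to $y-y^0$. □

The second lemma uses the familiar perturbation argument from density theorems for proper efficiency.

**Lemma 2.2** *Let $C$ be pointed, and let $A$ be closed and finite-dimensional with $p\text{-Min}_CA\ne\emptyset$. For every $y\in A$ and $\varepsilon>0$ there is $z\in p\text{-Min}_CA$ with $\rho(z-y)<\varepsilon$.*

**Proof** Translate so that $y=0$, and put $V=\operatorname{span}A$. By (3) there is $M>0$ with $\|z\|\le M(\rho(z)+1)$ on $A$. Choose a linear functional $\eta$ on $V$ with $\|\eta\|\le1$ that is positive on $(C\cap V)\setminus\{0\}$.

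For $0<\tau\le1/(2M)$, the sublinear function $\psi=\rho+\tau\eta$ satisfies $\psi\ge\rho/2-\tau M$ on $A$. It is therefore coercive on $A$ and attains its minimum there at some $z$. From $\psi(z)\le\psi(0)=0$ we obtain $\rho(z)\le2\tau M$, which is less than $\varepsilon$ for small $\tau$.

For $w\in A$ we have $\psi(w-z)\ge\psi(w)-\psi(z)\ge0$. The compact set $\{v\in V\cap S_Y\mid\psi(v)\ge0\}$ does not meet $-C$, so $\rho$ has a positive lower bound on it. This is (3) for $z$. □

## 3 First-order optimality conditions

A direction $u$ belongs to $X_0(x^0)$ if $x^0+tu\in X_0$ for all small $t>0$. A *sequence of quotients* at $(x^0,y^0)$ in the direction $u$ is a sequence

$$v_k\in\frac1{t_k}\big(F(x^0+t_ku)-y^0\big),\qquad t_k\to0^+.$$

The Dini derivative $F'(x^0,y^0;u)$ is the set of norm limits of such sequences. For single-valued $f$ we write $f'(x^0;u)$. Besides (P), we use the dual condition

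$$\forall\,u\in X_0(x^0)\setminus\{0\}\ \ \forall\text{ sequences of quotients }(v_k)\text{ in the direction }u\ \ \exists\,\xi\in C':\ \limsup_k\,\langle\xi,v_k\rangle>0. \tag{D}$$

Condition (D) is the dual form in [6, Remark 3.2], extended to sequences that need not converge. It implies (P). Every i-minimizer satisfies (P), because (4) gives $\liminf_k\rho(v_k)\ge\alpha\|u\|$.

We call $X_0$ *radially compact* at $x^0$ if every sequence $x^k\to x^0$ in $X_0\setminus\{x^0\}$ has a subsequence along which $(x^k-x^0)/\|x^k-x^0\|$ converges to an element of $X_0(x^0)$. This holds if $\dim X<\infty$, $X_0$ is convex near $x^0$, and $X_0(x^0)$ is closed.

**Lemma 3.1** *If $C\cap S_Y$ is not compact, there are $c_k\in C\cap S_Y$ and $\gamma>0$ such that the segments $[c_j,c_{j+1}]$ and $[c_k,c_{k+1}]$ are at distance at least $\gamma$ whenever $k\ge j+2$.*

**Proof** The set $C\cap S_Y$ is not totally bounded. Hence, for some $\delta\in(0,1)$, it lies in the $\delta$-neighbourhood of no finite-dimensional subspace. Choose $c_k$ inductively with $d(c_k,V_{k-1})\ge\delta$, where $V_0=\{0\}$ and $V_k=\operatorname{span}\{c_1,\dots,c_k\}$. For $w=(1-s)c_k+sc_{k+1}$ with $s\in[0,1]$,

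$$d(w,V_{k-1})\ge\max\{s\delta,\ \delta-2s\}\ge\delta^2/4.$$

Since $[c_j,c_{j+1}]\subset V_{k-1}$ for $j\le k-2$, we may take $\gamma=\delta^2/4$. □

**Theorem 3.1 (Sufficient Conditions at a Prescribed Point)** *Let $x^0$ be a non-isolated point of $X_0$. The following are equivalent.*

*(a) For every locally $C$-Lipschitz $F$ and every $y^0\in p\text{-Min}_CF(x^0)$, condition (P) implies that $(x^0,y^0)$ is an i-minimizer.*

*(b) The same holds for all single-valued locally $C$-Lipschitz functions.*

*(c) $X_0$ is radially compact at $x^0$, and $C$ has a compact base.*

*If $X_0$ is radially compact at $x^0$, then (a) with (D) in place of (P) holds for every $C$.*

**Proof** Let $X_0$ be radially compact at $x^0$, let $F$ and $y^0$ be as in (a), and suppose that (4) fails for every $\alpha>0$. Then there are $x^k\to x^0$ and $y^k\in F(x^k)$ with

$$t_k=\|x^k-x^0\|>0,\qquad\rho(y^k-y^0)=o(t_k).$$

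We may assume that $(x^k-x^0)/t_k\to u\in X_0(x^0)$. By (5) there are $z^k\in F(x^0+t_ku)$ with $\rho(z^k-y^k)=o(t_k)$. The quotients $v_k=(z^k-y^0)/t_k$ satisfy $\rho(v_k)\to0$, so (D) fails. This proves the last assertion.

If $C$ has a compact base, $(v_k)$ is bounded by Lemma 2.1. Since $d(v_k,-C)\to0$ and bounded subsets of $C$ are relatively compact, a subsequence converges to a point of $-C$. Thus (P) fails, and (c) implies (a). Clearly (a) implies (b).

Suppose that (c) fails. In each of three cases we construct a $C$-Lipschitz $f$ with $f(x^0)=0$ that satisfies (P), although $x^0$ is not an i-minimizer. Write $r=\|x-x^0\|$.

*The cone is not pointed.* Take $0\ne e\in C\cap(-C)$ and $f(x)=\sqrt r\,e$. All differences of values of $f$ lie in $C\cap(-C)$, so $f$ is $C$-Lipschitz and $\rho\circ f=0$. The derivative is empty in every nonzero direction.

*The set $C\cap S_Y$ is not compact.* Take $(c_k)$ from Lemma 3.1. Let $g:\mathbb R\to C$ equal $c_1$ on $(-\infty,1]$ and be affine on each $[k,k+1]$, with $g(k)=c_k$. Put $f(x)=-r\,g(-\log r)$. Then $f$ is $3$-Lipschitz and $\rho\circ f=0$. Its quotients in a unit direction are $-g(-\log t)$, and these have no cluster point as $t\to0^+$.

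*The set $X_0$ is not radially compact at $x^0$.* Let $(x^k)_{k\ge1}$ violate the definition. Put $Z=\{x^0,x^1,\dots\}$, choose $e\notin-C$, and let $f(x)=d(x,Z)\,e$. This Lipschitz function vanishes at every $x^k$. If (P) failed in a unit feasible direction $u$, then $d(x^0+t_ju,Z)=o(t_j)$ for some $t_j\to0^+$. Hence $(x^{k_j}-x^0)/t_j\to u$ for some $k_j\to\infty$. This contradicts the choice of $(x^k)$. □

**Remark 3.1** The statement of Theorem 3.2 in the working paper version of [6] allows any Banach space $X$ and any closed convex cone $C\ne\mathbb R^m$. The first and third cases above show that it needs additional assumptions. For instance, $f(x)=(0,\sqrt{|x|})$ at $x^0=0$, with $C=\{y\in\mathbb R^2\mid y_1\ge0\}$, is a counterexample. For $\dim X<\infty$ and pointed $C$, the theorem is a special case of Theorem 3.1.

## 4 Difference quotients at almost every point

From now on $X=\mathbb R^n$ and $X_0$ is open.

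Let $Y_0\subset Y$ be a closed separable subspace. Choose functionals $\xi_j\in B_{Y^*}$ with $\xi_2=0$ and $\xi_{2i}\in C'$ for all $i$, such that

$$\|y\|=\sup_j|\langle\xi_j,y\rangle|,\qquad\rho(y)=\sup_i\langle\xi_{2i},y\rangle\qquad(y\in Y_0). \tag{6}$$

Then $Jy=(\langle\xi_j,y\rangle)_j$ is a linear isometry of $Y_0$ into $\ell_\infty$.

Let $G:\mathbb R^n\to\mathcal L(\mathbb R^N,Y_0)$ be Lipschitz. For $\theta=(u,\lambda,\mu)\in\mathbb R^n\times\mathbb R^N\times\mathbb R^N$ and $t>0$, put

$$q_t(x,\theta)=\frac{G(x+tu)\lambda-G(x)\lambda}{t}+G(x)\mu.$$

By Rademacher's theorem, all the functions $x\mapsto\langle\xi_j,G(x)\lambda\rangle$ are differentiable on a common Borel set $\Omega$ of full measure. For $x\in\Omega$, the vectors $Jq_t(x,\theta)$ converge coordinatewise, as $t\to0^+$, to some $\delta(x,\theta)\in\ell_\infty$. On bounded sets of pairs $(x,\theta)$, both $q_t$ and $\delta$ are bounded and are Lipschitz in $\theta$, uniformly in $x$ and $t$. Integrals of $\delta$ are understood coordinatewise.

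**Lemma 4.1** *(i) For almost every $x$, all $\theta$ and all $v\in Y_0$,*

$$\lim_{t\to0^+}\|q_t(x,\theta)-v\|=\|\delta(x,\theta)-Jv\|_\infty,\qquad\lim_{t\to0^+}\rho(q_t(x,\theta))=\sup_i\delta_{2i}(x,\theta).$$

*(ii) If $A$ is a bounded measurable set and $\theta(\cdot)$ is bounded and measurable on $A$, then $\int_A\delta(x,\theta(x))\,dx\in JY_0$.*

*(iii) If $C$ has the RNP, then for almost every $x$ and all $\theta$, the condition $\liminf_{t\to0^+}\rho(q_t(x,\theta))=0$ implies that $q_t(x,\theta)$ converges in norm as $t\to0^+$.*

**Proof** (i) Fix $\theta$ and $v$. The case $u=0$ is trivial, so let $u\ne0$. Let $\psi$ be either $\|\cdot-v\|$ or $\rho$. By (6), $\psi$ is on $Y_0$ the supremum of countably many $1$-Lipschitz affine functions $\ell$, whose linear parts are among the $\pm\xi_j$. For $x\in\Omega$, put

$$\omega_\ell(x)=\lim_{t\to0^+}\ell(q_t(x,\theta)),\qquad\omega(x)=\sup_\ell\omega_\ell(x).$$

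The function $\omega$ is Borel and locally bounded, and $\liminf_t\psi(q_t(x,\theta))\ge\omega(x)$.

For almost every $x$, almost all points of the line $x+\mathbb Ru$ lie in $\Omega$. Integrating along this line gives

$$\ell(q_t(x,\theta))=\frac1t\int_0^t\omega_\ell(x+su)\,ds+O(t)\le\frac1t\int_0^t\omega(x+su)\,ds+O(t).$$

The error comes from the term $G(\cdot)\mu$ and is uniform in $\ell$. Take the supremum over $\ell$. By Fubini's theorem and Lebesgue's differentiation theorem, $\limsup_t\psi(q_t(x,\theta))\le\omega(x)$ almost everywhere. Applying this to a countable dense set of pairs $(\theta,v)$ and using the uniform Lipschitz estimates proves (i).

(ii) For constant $\theta$ and $\phi\in C_c^\infty(\mathbb R^n)$, integration by parts gives

$$\int\phi(x)\,\delta(x,\theta)\,dx=J\int\big(-\partial_u\phi(x)\,G(x)\lambda+\phi(x)\,G(x)\mu\big)\,dx\in JY_0.$$

Approximate $\mathbf 1_A$ in $L^1$ by such functions, supported in a fixed ball. Since $JY_0$ is closed, the assertion holds for constant $\theta$. It extends to simple functions $\theta(\cdot)$, and then to their uniform limits.

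(iii) Consider the set

$$H=\{(x,\theta)\mid x\in\Omega,\ \sup\nolimits_i\delta_{2i}(x,\theta)=0,\ d(\delta(x,\theta),JY_0)>0\}.$$

It is Borel, because $Y_0$ is separable. By the Jankov–von Neumann theorem [16, Theorem 18.1], its projection to $\mathbb R^n$ is Lebesgue measurable and carries a measurable function $\theta(\cdot)$ with graph in $H$.

Suppose that this projection is not null. Then it contains a bounded set $A_0$ of positive measure on which $\theta(\cdot)$ is bounded. By (ii),

$$\nu(A)=J^{-1}\int_A\delta(x,\theta(x))\,dx,\qquad A\subset A_0\text{ measurable},$$

is well defined in $Y_0$. It satisfies $\|\nu(A)\|\le K|A|$ for some $K>0$, and $\rho(\nu(A))=0$ by (6). Thus $\nu$ is a vector measure with $-\nu(A)/K\in|A|(C\cap B_Y)$.

By the RNP, $\nu$ has a Bochner density $w$, whose values lie in $Y_0$ almost everywhere. Comparing coordinates gives $\delta(x,\theta(x))=Jw(x)$ almost everywhere on $A_0$. This contradicts the definition of $H$, so the projection is null.

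Let $x$ lie outside the projection and satisfy (i). If $\liminf_t\rho(q_t(x,\theta))=0$, then $\sup_i\delta_{2i}(x,\theta)=0$. Hence $\delta(x,\theta)=Jv$ for some $v\in Y_0$, and (i) gives $q_t(x,\theta)\to v$. □

We now bring an arbitrary svf into this setting. Call $x\in X_0$ *admissible* for $F$ if

- $F$ is pointwise $C$-Lipschitz at $x$,
- $F(x)$ is finite-dimensional, and
- $p\text{-Min}_CF(x)\ne\emptyset$.

Put $P(x)=p\text{-Min}_C\operatorname{cl}F(x)$. No measurability of $F$ is assumed.

**Lemma 4.2** *Let $C$ be normal. There are a closed separable subspace $Y_0\subset Y$ and countably many sets $E$ whose union is the set of admissible points, with the following properties. To each $E$ correspond numbers $L,r>0$, an integer $N\ge0$, a Lipschitz map $G:\mathbb R^n\to\mathcal L(\mathbb R^N,Y_0)$ and an operator $\Lambda\in\mathcal L(Y_0,\mathbb R^N)$ such that:*

*(a) If $x\in E$, $x'\in X_0$ and $\|x-x'\|\le r$, then (5) holds. Moreover, given $\varepsilon>0$, for each $y\in\operatorname{cl}F(x')$ there is $z\in P(x)$ with $\rho(z-y)\le L\|x-x'\|+\varepsilon$, and for each $z\in P(x)$ there is $y\in F(x')$ with $\rho(y-z)\le L\|x-x'\|+\varepsilon$.*

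*(b) If $x\in E$ and $z\in P(x)$, then $z\in Y_0$ and $z=G(x)\Lambda z$.*

**Proof** Sort the admissible points according to the constant and the radius in the pointwise Lipschitz condition, and then subdivide. This gives countably many sets $S$, each with its own $L$ and $r$, such that $\operatorname{diam}S\le r$ and the first assertion of (a) holds on $S$. The rest of (a) follows from (5) and Lemma 2.2.

Put $W(x)=\operatorname{span}P(x)$. Let $x,x'\in S$ be distinct and let $y\in P(x)$. By (a) there is $z\in P(x')$ with $\rho(z-y)\le(L+1)\|x-x'\|$. Lemma 2.1 gives $\|z-y\|\le M_y\|x-x'\|$, with $M_y$ independent of $x'$. Applying this to a basis of $W(x)$ taken from $P(x)$, we find $M_x$ such that

$$d(w,W(x'))\le M_x\|w\|\,\|x-x'\|\qquad(w\in W(x),\ x'\in S). \tag{7}$$

Take a countable dense subset of each $S$, and let $Y_0$ be the closed span of the spaces $W(x')$ at all these points. It is separable, and by (7) it contains $W(x)$ for every admissible $x$.

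Fix a sequence of functionals that separates the points of $Y_0$. For each $x\in S$, some $N=\dim W(x)$ of them form an operator $\Lambda$ that maps $W(x)$ bijectively onto $\mathbb R^N$. Let $G(x):\mathbb R^N\to W(x)$ be the inverse. Divide $S$ into countably many sets $E$, on each of which $N$ and $\Lambda$ are fixed and $\max\{M_x,\|G(x)\|\}\le k$ for a fixed integer $k$. Then (b) holds.

Let $x,x'\in E$ and $\|\lambda\|=1$. By (7) there is $w'\in W(x')$ with $\|G(x)\lambda-w'\|\le k^2\|x-x'\|$. Since

$$G(x')\lambda-w'=G(x')\Lambda\,(G(x)\lambda-w'),$$

we obtain $\|G(x)-G(x')\|\le(1+k\|\Lambda\|)k^2\|x-x'\|$. Finally, a Lipschitz map from a subset of $\mathbb R^n$ into a Banach space has a Lipschitz extension to $\mathbb R^n$ [15]. □

For this $Y_0$, fix $(\xi_j)$ as in (6). Call $x^0\in E$ *regular* if it is a density point of $\operatorname{cl}E$ and satisfies Lemma 4.1(i) for the corresponding $G$. If $C$ has the RNP, we also require that it satisfy Lemma 4.1(iii). The points that fail to be regular in some $E$ form a null set. At a regular point,

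$$d(x,E)=o(\|x-x^0\|)\qquad\text{as }x\to x^0. \tag{8}$$

**Lemma 4.3** *Let $x^0\in E$ be regular and $y^0\in P(x^0)$. Suppose that $r_k\to0^+$, $t_k\ge r_k$, $x^k\in E$, $(x^k-x^0)/r_k\to u$ and $z^k\in P(x^k)$, and that $w_k=(z^k-y^0)/t_k$ is bounded. Then, along a subsequence, the following limits exist and*

$$\lim_k\rho(w_k)=\sup_i\lim_k\langle\xi_{2i},w_k\rangle. \tag{9}$$

*If $C$ has the RNP and $\rho(w_k)\to0$, this subsequence converges in norm.*

**Proof** Put $\lambda=\Lambda y^0$. By Lemma 4.2(b),

$$w_k=\frac{G(x^k)\lambda-G(x^0)\lambda}{t_k}+G(x^k)\Lambda w_k.$$

Pass to a subsequence with $r_k/t_k\to\sigma$ and $\Lambda w_k\to\mu$. Since $G$ is Lipschitz,

$$\|w_k-q_{r_k}(x^0,\theta)\|\to0\qquad\text{for }\theta=(u,\sigma\lambda,\mu).$$

Both assertions now follow from Lemma 4.1. □

## 5 Optimality conditions at almost every point

**Theorem 5.1 (Necessary and Sufficient Conditions, Primal Form)** *Let $C$ be normal and $n\ge1$.*

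*(a) Suppose that $C$ has the RNP. For every open $X_0\subset\mathbb R^n$ and every svf $F:X_0\rightsquigarrow Y$ there is a null set $\mathcal N$ with the following property. If $x^0\notin\mathcal N$ is admissible and $y^0\in p\text{-Min}_CF(x^0)$, then $(x^0,y^0)$ is an i-minimizer if and only if (P) holds.*

*(b) Suppose that $C$ fails the RNP. Then there is a Lipschitz function $f:\mathbb R^n\to Y$ that satisfies (P) at almost every point and has no i-minimizer.*

**Proof** (a) Necessity was noted in Section 3. Let $x^0\in E$ be regular, and suppose that $(x^0,y^0)$ is not an i-minimizer.

*Step 1: passage to a ray.* There are $\bar x^k\to x^0$ and $y^k\in F(\bar x^k)$ such that

$$t_k=\|\bar x^k-x^0\|>0,\qquad\rho(y^k-y^0)=o(t_k),\qquad(\bar x^k-x^0)/t_k\to u,\quad\|u\|=1.$$

By (8), choose $x^k\in E$ with $\|x^k-\bar x^k\|=o(t_k)$. Then also $\|x^k-x^0-t_ku\|=o(t_k)$. For large $k$ put

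$$Q_k=\frac{P(x^k)-y^0}{t_k},\qquad R_k=\frac{F(x^0+t_ku)-y^0}{t_k}.$$

Lemma 4.2(a), applied to $x^k$ and $\bar x^k$, gives $w_k\in Q_k$ with $\rho(w_k)\to0$. Applied to $x^k$ and $x^0+t_ku$, it gives $\varepsilon_k\to0$ such that

$$\text{for each }w\text{ in one of }Q_k,R_k\text{ there is }w'\text{ in the other with }\rho(w'-w)\le\varepsilon_k. \tag{10}$$

In particular, there are quotients $v_k\in R_k$ with $\rho(v_k)\to0$. This step does not use the RNP.

*Step 2: compactness.* Consider the sequences $w_k\in Q_k$, indexed by an infinite set of integers, with $\rho(w_k)\to0$. Each is bounded by Lemma 2.1. Hence each has a norm convergent subsequence, by Lemma 4.3 with $r_k=t_k$. Let $Z\subset-C$ be the nonempty set of all limits obtained in this way.

The set $Z$ is compact. Indeed, given $z_i\in Z$, choose increasing indices $k_i$ and points $w_{k_i}\in Q_{k_i}$ with $\|w_{k_i}-z_i\|<1/i$. Then $\rho(w_{k_i})\to0$, so a subsequence of $(z_i)$ converges to a point of $Z$.

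Since $C$ is closed and pointed, Zorn's lemma gives $w\in Z$ with $Z\cap(w-C)=\{w\}$.

*Step 3: convergence on the ray.* Along a subsequence, take $w_k\in Q_k$ with $w_k\to w$. By (10), choose $v_k\in R_k$ and $w'_k\in Q_k$ with

$$\rho(v_k-w_k)\le\varepsilon_k,\qquad\rho(w'_k-v_k)\le\varepsilon_k.$$

Then $\rho(w'_k)\to0$, so we may assume that $w'_k\to w'\in Z$. As $\rho(w'-w)=0$, the minimality of $w$ gives $w'=w$. Therefore both $\rho(v_k-w)$ and $\rho(w-v_k)$ tend to $0$, and (2) gives $v_k\to w$. Thus $w\in F'(x^0,y^0;u)\cap(-C)$, and (P) fails.

(b) There is a vector measure $\nu$ on $[0,1]$ with $\nu(A)\in|A|(C\cap B_Y)$ that has no Bochner density. By exhaustion there is a largest set, up to null sets, on which $\nu$ has a density. Its complement has positive measure and, after normalization, is isomorphic as a measure space to $[0,1]$. We may therefore assume that $\nu$ has a density on no set of positive measure.

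Extend $\nu$ periodically to the bounded measurable subsets of $\mathbb R$. Define $h$ by $h(0)=0$ and $h(s)-h(s')=\nu([s',s])$ for $s'\le s$. Then $h$ is $1$-Lipschitz, and these increments lie in $C$. Let $Y_0$ be the closed span of $h(\mathbb R)$, which contains the range of $\nu$, and take $J$ as in Section 4. The coordinatewise derivative $\eta(s)\in\ell_\infty$ of $Jh$ exists almost everywhere, and $J\nu(A)=\int_A\eta$ coordinatewise.

We claim that, for every closed separable subspace $Z\subset\ell_\infty$, the set $\{s\mid\eta(s)\in Z\}$ is null. The functions $s\mapsto\|\eta(s)-z\|_\infty$ are Borel, so this set is Borel and $\eta$ is strongly measurable on it. On its bounded measurable subsets, $\eta$ is therefore Bochner integrable, with integrals in $JY_0$. It follows that $\eta\in JY_0$ almost everywhere on the set, and that $J^{-1}\eta$ is a density of $\nu$ there. This proves the claim.

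Apply the claim to the spaces $JY_0+\operatorname{span}\{\eta(x_1),\dots,\eta(x_{i-1})\}$, $i=1,\dots,n$. By Fubini's theorem, for almost every $x\in\mathbb R^n$ the vectors $\eta(x_1),\dots,\eta(x_n)$ are linearly independent modulo $JY_0$. The set of such $x$ is Borel, since $\min_{\|u\|=1}d(\sum_iu_i\eta(x_i),JY_0)$ is a countable infimum of Borel functions.

Put $f(x)=\sum_{i=1}^nh(x_i)$. At such a point $x$, any $v\in f'(x;u)$ would satisfy $Jv=\sum_iu_i\eta(x_i)$, which is impossible for $u\ne0$. Hence (P) holds almost everywhere. On the other hand, $f(x-te_1)-f(x)\in-C$ for all $x$ and all $t>0$, so $f$ has no i-minimizer. □

In dual form the criterion needs neither normality nor the RNP.

**Theorem 5.2 (Necessary and Sufficient Conditions, Dual Form)** *Let $C\ne Y$ be any closed convex cone, $X_0\subset\mathbb R^n$ open, and $F:X_0\rightsquigarrow Y$ any svf. There is a null set $\mathcal N$ such that, for every admissible $x^0\notin\mathcal N$ and every $y^0\in p\text{-Min}_CF(x^0)$, the following are equivalent.*

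*(a) $(x^0,y^0)$ is an i-minimizer.*

*(b) Condition (D) holds.*

*(c) There is an operator $T:Y\to\mathbb R^m$, for some $m$, with components in $C'$, such that $(x^0,Ty^0)$ is an i-minimizer of $x\rightsquigarrow TF(x)$ with respect to $\mathbb R^m_+$.*

*Moreover, there is a sequence $\eta_i\in C'\cap B_{Y^*}$, independent of $(x^0,y^0)$, with the following property. If such a pair satisfies (4) and $0<\alpha'<\alpha$, then for some $m$*

$$\max_{i\le m}\langle\eta_i,y-y^0\rangle\ge\alpha'\|x-x^0\|\qquad\text{for all }x\text{ near }x^0\text{ and all }y\in F(x). \tag{11}$$

**Proof** We first prove that (b) implies (a), and that (4) implies (11).

For these two statements we may assume that $C$ is normal. To see this, let $\hat Y$ be the space of bounded functions on $C'\cap B_{Y^*}$, with the supremum norm and the normal cone $\hat C$ of nonnegative functions. The evaluation map $\iota:Y\to\hat Y$ satisfies

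$$\|\iota y\|\le\|y\|,\qquad\iota(C)\subset\hat C,\qquad d(\iota y,-\hat C)=\rho(y).$$

So admissibility and proper efficiency pass from $F$ to $\iota F$. Inequality (4), and the existence of quotients with $\rho(v_k)\to0$, mean the same for both problems. Positive functionals of norm at most $1$ on $\hat Y$ pull back to $C'\cap B_{Y^*}$.

Let then $C$ be normal and $x^0\in E$ regular. If (a) fails, Step 1 of the preceding proof gives quotients with $\rho(v_k)\to0$ in a nonzero direction. Hence (D) fails.

Next assume (4), and put $\eta_i=\xi_{2i}$. If (11) fails for every $m$, there are $\bar x^k\to x^0$ and $y^k\in F(\bar x^k)$ with

$$\max_{i\le k}\langle\eta_i,y^k-y^0\rangle<\alpha'r_k,\qquad r_k=\|\bar x^k-x^0\|.$$

Here $r_k>0$, because $\eta_1=0$. By (8) and Lemma 4.2(a), choose $x^k\in E$ and $z^k\in P(x^k)$ with

$$\|x^k-\bar x^k\|=o(r_k),\qquad\rho(z^k-y^k)=o(r_k).$$

Put $t_k=r_k+\|z^k-y^0\|$ and $w_k=(z^k-y^0)/t_k$. Pass to a subsequence along which $(x^k-x^0)/r_k$ converges, $r_k/t_k\to\sigma$, and (9) holds.

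For each fixed $i$ we have $\lim_k\langle\eta_i,w_k\rangle\le\alpha'\sigma$. By (9), $\lim_k\rho(w_k)\le\alpha'\sigma$. Inequality (4) extends to $\operatorname{cl}F(x^k)$ and gives $\lim_k\rho(w_k)\ge\alpha\sigma$. Therefore $\sigma=0$ and $\rho(w_k)\to0$. Lemma 2.1 now gives $w_k\to0$, whereas $\|w_k\|=1-r_k/t_k\to1$. This contradiction proves (11).

Return to an arbitrary $C$, and assume (a). With $a$ as in (3), the set $\{v\in S_Y\cap\operatorname{span}F(x^0)\mid\rho(v)\ge a\}$ is compact. Hence there are finitely many functionals in $C'\cap B_{Y^*}$ whose maximum at $y-y^0$ is at least $(a/2)\|y-y^0\|$ for all $y\in F(x^0)$. Let $T$ consist of these functionals together with those in (11). Equipping the target space with the maximum norm, we obtain (c).

Finally, assume (c). For every sequence of quotients in a direction $u\ne0$, the largest component of $Tv_k$ is eventually bounded below by a positive constant. One component has this bound infinitely often, which gives (D). □

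**Corollary 5.1** *Let $C\ne Y$ be any closed convex cone, $X_0\subset\mathbb R^n$ open, and $f:X_0\to Y$ any function. At almost every point $x^0$ where $f$ is pointwise $C$-Lipschitz, the following holds. The point $x^0$ is an i-minimizer if and only if there are $\zeta_0,\dots,\zeta_n\in C'$ such that the functions $\zeta_i\circ f$ are differentiable at $x^0$ and*

$$0\in\operatorname{int}\operatorname{conv}\{\nabla(\zeta_0\circ f)(x^0),\dots,\nabla(\zeta_n\circ f)(x^0)\}.$$

**Proof** The condition implies $\max_i\langle\zeta_i,f(x)-f(x^0)\rangle\ge\beta\|x-x^0\|$ near $x^0$ for some $\beta>0$, and hence (4).

Conversely, all the points in question are admissible, and the functions $\eta_i\circ f$ are pointwise Lipschitz at them. By Stepanov's theorem [10, 3.1.9], these functions are all differentiable at almost every such point. At an i-minimizer outside the exceptional sets, (11) shows that the convex hull of their first $m$ gradients contains a ball about $0$. It therefore contains an $n$-simplex with $0$ in its interior. The vertices are gradients of functions $\zeta_i\circ f$, where each $\zeta_i$ is a convex combination of $\eta_1,\dots,\eta_m$. □

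On the real line, the null set in Theorem 5.1 cannot be replaced by anything smaller. The proof uses nested open sets in the manner of Zahorski [19].

**Proposition 5.1** *Let $C\cap S_Y$ be noncompact and let $\mathcal N\subset\mathbb R$ be a null set. There is a Lipschitz function $f:\mathbb R\to Y$ that satisfies (P) at every point of $\mathcal N$ and has no i-minimizer.*

**Proof** Take $c_k$ and $\gamma$ from Lemma 3.1, and put $\varepsilon=\gamma/5$. By outer regularity there are open sets $U_1\supset U_2\supset\dots\supset\mathcal N$ with

$$|U_k|\le2^{-k},\qquad\int_{U_{k+1}}\frac{ds}{d(s,\mathbb R\setminus U_k)}\le\varepsilon.$$

Put $g=\sum_kc_k\mathbf 1_{U_k\setminus U_{k+1}}$ and $f(x)=\int_0^xg(s)\,ds$. Since $f(x-t)-f(x)\in-C$ for $t>0$, there is no i-minimizer.

Let $I$ be a short compact interval with an endpoint $x\in\mathcal N$, and let $k$ be the largest index with $I\subset U_k$. Then $k\to\infty$ as $|I|\to0$. Since $I$ meets $\mathbb R\setminus U_{k+1}$, the integral condition gives $|I\cap U_{k+2}|\le\varepsilon|I|$. So the mean of $g$ over $I$ is within $2\varepsilon$ of $[c_k,c_{k+1}]$. As $4\varepsilon<\gamma$, these means have no cluster point as $|I|\to0$. Thus $f'(x;u)=\emptyset$ for $u\ne0$. □

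The first example below shows that Theorem 5.1 covers cones that are not contained in any closed subspace with the RNP.

**Example 5.1** *Let $Y=C[0,\pi]$, and let $C$ consist of the functions whose Fourier cosine coefficients are all nonnegative. Then $C$ is closed and normal, has the RNP, has no compact base, and spans a dense subspace of $Y$.*

Closedness is clear. By Fejér's theorem, each $c\in C$ has the form $\sum_{k\ge0}a_k\cos ks$ with $\|c\|=c(0)=\sum_ka_k$. So the norm is additive on $C$, and $C$ is normal. A measure $\nu$ with $\nu(A)\in\pi(A)(C\cap B_Y)$ is the image, under the bounded operator $(a_k)\mapsto\sum_ka_k\cos ks$, of an $\ell_1$-valued measure of bounded variation. It has a density because $\ell_1$ has the RNP. The functions $\cos ks$ span a dense subspace and have no convergent subsequence.

The second example shows that finite-dimensional values cannot be replaced by compact values in Theorem 5.1 or Theorem 5.2.

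**Example 5.2** *Let $Y=\ell_2$ with orthonormal basis $e_0,e_1,\dots$, and let $C=\{y\mid y_0=0,\ y_k\ge0\text{ for }k\ge1\}$. For $x\in\mathbb R$ put*

$$F_\pm(x)=xe_0+\big(\{0\}\cup\{(-e_0\pm e_k)/k\mid k\ge1\}\big).$$

*For every $x^0$, the point $y^0=x^0e_0$ is properly efficient in $F_\pm(x^0)$. For $F_-$, the pair $(x^0,y^0)$ satisfies (P) and is not an i-minimizer. For $F_+$, it is an i-minimizer and violates (D).*

The cone is normal and has the RNP, and both svf are Lipschitz with compact values. Inequality (3) holds with $a=1/\sqrt2$.

We have $F_-'(x^0,y^0;u)=\{ue_0\}$, so (P) holds for $F_-$. However, $y^0-e_k/k\in F_-(x^0+1/k)$, so (4) fails.

For $F_+$, inequality (4) holds with $\alpha=1/\sqrt2$, because $(s-1/k)^2+1/k^2\ge s^2/2$. With $u=1$ and $t_k=1/k$, the vectors $e_k$ form a weakly null sequence of quotients, so (D) fails.

## 6 Final remarks

For a normal cone and a Lipschitz function $f:\mathbb R\to Y$, consider the set of points that satisfy (P) without being i-minimizers. Theorems 3.1 and 5.1 and Proposition 5.1 leave exactly three possibilities.

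| Cone $C$ | Exceptional set |
|---|---|
| has a compact base | always empty |
| has the RNP but no compact base | always null, and can contain any given null set |
| fails the RNP | can have full measure |

The same holds on $\mathbb R^n$, except that the assertion about any given null set is proved here only for $n=1$.

Even for $Y=\mathbb R^m$, Theorem 5.1 adds to [6], since outside a null set it replaces the local Lipschitz condition by a pointwise one. An almost everywhere statement does not, of course, certify a prescribed point. For that purpose one has Theorem 3.1, including its assertion about (D). The results of Section 5 are most informative when the minimizers fill a set of positive measure, as they readily do when there are infinitely many objectives.

For example, let $f(x)=|x-\cdot\,|\in C[0,1]$ for $x\in(0,1)$, with the cone of nonnegative functions. The function $f$ is nowhere differentiable, and every point is an i-minimizer. The evaluations at $0$ and $1$ serve as the two multipliers in Corollary 5.1.

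Finally, the restriction to $X=\mathbb R^n$ in Section 5 cannot simply be removed. With $C=\{0\}$, an injective compact operator on $\ell_2$ satisfies (P) and (D) at every point and has no i-minimizer.

## References

[1] T. Amahroq, I. Daidai, A. Syam, Optimality conditions for sharp minimality of order γ in set-valued optimization, Le Matematiche **73**, (2018) 99–114.

[2] L. Ambrosio, B. Kirchheim, Rectifiable sets in metric and Banach spaces, Math. Ann. **318**, (2000) 527–555.

[3] J. M. Borwein, D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. **338**, (1993) 105–122.

[4] R. D. Bourgin, *Geometric aspects of convex sets with the Radon–Nikodým property*, Lecture Notes in Math. 993 (Springer, Berlin 1983).

[5] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, J. Math. Anal. Appl. **457**, (2018) 1247–1282.

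[6] G. P. Crespi, I. Ginchev, M. Rocca, First order optimality conditions in set-valued optimization, Working paper 2004/18, Università dell'Insubria. Journal version: Math. Methods Oper. Res. **63**, (2006) 87–106. Statements and numbers quoted here refer to the working paper.

[7] A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

[8] J. Duda, Metric and w\*-differentiability of pointwise Lipschitz mappings, Z. Anal. Anwend. **26**, (2007) 341–362.

[9] M. Durea, First and second order optimality conditions for set-valued optimization problems, Rend. Circ. Mat. Palermo **53**, (2004) 451–468.

[10] H. Federer, *Geometric measure theory* (Springer, New York 1969).

[11] J. Diestel, J. J. Uhl, *Vector measures* (Amer. Math. Soc., Providence 1977). General reference for the facts on Bochner integrals used in Sections 4 and 5.

[12] F. Flores-Bazán, B. Jiménez, Strict efficiency in set-valued optimization, SIAM J. Control Optim. **48**, (2009) 881–908.

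[13] I. Ginchev, A. Guerraggio, M. Rocca, First-order conditions for $C^{0,1}$ constrained vector optimization, In: F. Giannessi, A. Maugeri (eds.), *Variational analysis and applications* (Springer, New York 2005).

[14] T. X. D. Ha, Strict efficiency in set optimization studied with the set approach, Preprint, Optimization Online (2024).

[15] W. B. Johnson, J. Lindenstrauss, G. Schechtman, Extensions of Lipschitz maps into Banach spaces, Israel J. Math. **54**, (1986) 129–138.

[16] A. S. Kechris, *Classical descriptive set theory* (Springer, New York 1995).

[17] B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc. **121**, (1994) 113–123.

[18] A. Y. Kruger, M. A. López, X. Yang, J. Zhu, Isolated calmness and sharp minima via Hölder graphical derivatives, arXiv:2106.08149.

[19] Z. Zahorski, Sur l'ensemble des points de non-dérivabilité d'une fonction continue, Bull. Soc. Math. France **74**, (1946) 147–178.
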